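# The Exponential Cost of Switching in Finite-Time Stabilization of Integrator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast a switched chain of $n$ integrators can be stabilized by a bounded input. Without switching, a unit displacement is removed in a time of order $n$. It is shown that two modes whose gains differ by an arbitrarily small relative amount $\delta$ can force every causal controller to take a time exponential in $n$, even when the state and the mode are measured. For gains switching independently in $[1-\delta,1+\delta]$, the exponent is asymptotic to $\pi^2/(16\ln(1/\delta))$ as $\delta\to0$. A homogeneous feedback given in closed form attains this asymptotic value, and the result extends to multi-input chains. The corresponding constant is found for all families of modes whose gains are periodic along the chain and contain a harmonic other than $0$ and $\pi$. For these families, two-sided bounds on the input amplitude are obtained for every dwell time. If the switching signal is known in advance and $\delta\le1/2$, the time $4n^2$ suffices.

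**Index Terms:** switched linear systems, homogeneous control, finite-time stabilization, dwell time, fundamental limitations.

## I. Introduction

A switched system consists of several modes and a signal that selects the active one [2]. When this signal is external, a controller may observe its present value but not its future. Such systems are usually stabilized with a common Lyapunov function, or with several Lyapunov functions and a dwell-time restriction.

Homogeneous control provides finite-time convergence with a bounded input. Its implicit Lyapunov function form goes back to Korobov [3] and was expressed through linear matrix inequalities (LMIs) in [4]. Labbadi, Polyakov and Efimov [1] extended it to switched linear plants whose modes share a dilation. Their settling-time estimate depends on a solution of an LMI. It does not indicate how much speed is lost because of switching, or whether a different controller could avoid the loss.

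For a single input, the plants of [1] reduce to integrator chains with switched gains. A common quadratic Lyapunov function is known to exist, under suitable feedback, when the gains stay in a compact positive interval. See [5], Dayawansa's lemma in [6] for the dual statement, and [7] for an uncertain input gain. In discrete time, fixed-time stabilizability under arbitrary switching has recently been characterized in [8]. These works concern existence. Quantitative limitations, such as the cost of fast controls [9], peaking [10] and gain budgets for prescribed-time regulation [11], describe what happens as the deadline shrinks or the gain grows. To the author's knowledge, the dependence of the best achievable performance on the order has not been determined for switched chains.

This paper determines that dependence for a gain mismatch $\delta\le1/2$. Let $T_n$ be the least time in which a causal controller with $|u|\le1$ removes a unit displacement under arbitrary switching. There are four contributions.

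First, suppose that the gains are periodic along the chain and contain a harmonic $\theta\in(0,\pi)$. Then $T_n$ grows exponentially for every $\delta>0$. The lower and upper limits of $n^{-1}\ln T_n$ are both

$$\frac{\max_\theta\theta(\pi-\theta)+o(1)}{4\ln(1/\delta)}\qquad(\delta\to0),$$

where $\theta$ ranges over the harmonics present. The lower bound covers all causal controllers, including nonlinear, time-varying and mode-dependent ones. A version for short deadlines holds under strict-feedback perturbations of linear growth, so it also constrains backstepping designs.

Second, the LMI of [1] is solved in closed form for chains of every order. The resulting feedback is static, does not use the mode, and attains the above exponent.

Third, for the same periodic families, the least input amplitude is bounded from both sides as a function of the order, the deadline and the dwell time.

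Fourth, the law with $\theta=\pi/2$ is established for multi-input chains with norm-bounded gain variations. In the single-input case, the time $4n^2$ suffices when the switching signal is known in advance. The exponential cost is therefore due to causality.

Several classical tools are used. The design combines log-normal moments, familiar from Stieltjes–Wigert polynomials [13], with integration along a dilation as in [14]. Explicit Lyapunov matrices for the unswitched chain appear in [12]. The lower bound uses support functions of invariant sets [15], the Kallman–Rota argument [16], Gorny's interpolation inequality [17] and Szegő's kernel polynomials [13].

Section II states the problem, and Section III collects preliminaries. The results are proved in Section IV. Section V gives examples, and Section VI concludes.

### Notation

- $\mathcal P_m$ is the space of complex polynomials $p(s)=\sum_jp_js^j$ of degree at most $m$. A polynomial is identified with its coefficient vector, and $\|p\|_1=\sum_j|p_j|$.
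- $\|\cdot\|$ is the Euclidean norm or the matrix norm induced by it.
- $e_0=(1,0,\dots,0)^\top$, $y_+=\max\{y,0\}$, $\mathrm i^2=-1$, and $\Lambda=\ln(1/\delta)$.
- $C$ denotes positive constants that may depend on $\delta$ and on the gain patterns, but not on the order, the deadline or the dwell time.

## II. Problem Statement

Consider the switched plant

$$\dot x_j=a_j^{\sigma(t)}x_{j+1},\qquad j=0,\dots,n-1,\qquad x_n:=u, \tag{1}$$

where $n\ge2$, $\sigma(t)\in\Sigma=\{1,\dots,N\}$, and

$$a_j^\sigma=1+\delta\eta_j^\sigma,\qquad|\eta_j^\sigma|\le1,\qquad\eta_j^1=0,\qquad0<\delta\le\tfrac12 .$$

Its matrices are denoted by $A_\sigma,B_\sigma$. The real sequences $(\eta_j^\sigma)_{j\ge0}$, called gain patterns, stay fixed as $n$ and $\delta$ vary.

The chain form follows from the homogenization conditions of [1]. After a preliminary feedback they read $A_\sigma G_0-G_0A_\sigma=A_\sigma$ and $G_0B_\sigma=0$, so $G_0A_\sigma^jB_\sigma=-jA_\sigma^jB_\sigma$. For controllable single-input modes, $G_0$ thus has the simple eigenvalues $0,-1,\dots,1-n$, and every mode is a chain in its eigenbasis.

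**Assumption 1.** The patterns have a common period $q$. For some $\sigma\in\Sigma$ and some $\theta\in\frac{2\pi}q\mathbb Z\cap(0,\pi)$,

$$\hat\eta^\sigma(\theta):=\frac1q\sum_{j=0}^{q-1}\eta_j^\sigma e^{-\mathrm ij\theta}\ne0 .$$

Let $c$ be the maximum of $\theta(\pi-\theta)/2$ over all such $\theta$. Then $0<c\le\pi^2/8$.

Let $\mathcal S_\tau$ be the set of right-continuous piecewise constant signals whose switching instants are at least $\tau$ apart. The value $\tau=0$ means arbitrary switching.

**Definition 1.** A *causal controller* assigns to each $\sigma\in\mathcal S_\tau$ a measurable input and a corresponding solution with $x(0)=e_0$, in such a way that signals which agree on $[0,t)$ give the same solution on $[0,t]$. The cost $U_n(T,\tau)$ is the infimum of all $U$ for which some causal controller ensures $|u|\le U$ and $x(t)=0$ for $t\ge T$, for every $\sigma\in\mathcal S_\tau$.

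The rescaling $x_j(t)\mapsto T^jx_j(Tt)$ gives

$$T^nU_n(T,\tau)=U_n(1,\tau/T),\qquad T_n=U_n(1,0)^{1/n}. \tag{2}$$

The problem is to estimate these quantities. The answer is expressed through

$$\Phi_n(\gamma,\ell)=\sum_{j=0}^{n-1}\min\{\gamma j,\ell\},\qquad\ell=\ln(T/\tau),$$

with $\ell=+\infty$ when $\tau=0$.

## III. Preliminaries

### A. Homogeneous Feedback

For $\mu\in[-1,1/(n-1))$, put $r_j=1-\mu(n-1-j)$ for $0\le j\le n$. Let $G=\operatorname{diag}(r_0,\dots,r_{n-1})$ and $\mathbf d(t)=e^{tG}$. Then $A_\sigma G=(G+\mu I)A_\sigma$ and $GB_\sigma=B_\sigma$. Suppose that, for some $\rho>0$ and all $\sigma$,

$$\begin{gathered}A_\sigma X+XA_\sigma^\top+B_\sigma Y+Y^\top B_\sigma^\top+\rho(GX+XG)\preceq0,\\ GX+XG\succ0,\qquad X\succ0.\end{gathered} \tag{3}$$

For $x\ne0$, the canonical homogeneous norm $\|x\|_{\mathbf d}$ is defined by $z^\top X^{-1}z=1$, where $z=\mathbf d(-\ln\|x\|_{\mathbf d})x$. Under the feedback

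$$u=\|x\|_{\mathbf d}^{1+\mu}\,YX^{-1}z,\qquad u(0)=0, \tag{4}$$

implicit differentiation gives, as in [1, Theorem 6],

$$\frac d{dt}\|x\|_{\mathbf d}=\|x\|_{\mathbf d}^{1+\mu}\,\frac{z^\top X^{-1}(A_\sigma+B_\sigma YX^{-1})z}{z^\top X^{-1}Gz}\le-\rho\|x\|_{\mathbf d}^{1+\mu}.$$

For $\mu=-1$, the settling time is therefore at most $\|x(0)\|_{\mathbf d}/\rho$, and $|u|^2\le YX^{-1}Y^\top$.

### B. A Log-Normal Inner Product

Define

$$D_\sigma p=\sum_j\eta_j^\sigma p_js^j,\qquad L_\sigma p=s(p+\delta D_\sigma p).$$

Along (1), the derivative of $\sum_{j<n}p_jx_j$ is $\sum_{j\le n}(L_\sigma p)_jx_j$.

Let $h>0$ and $\beta\in(\pi/2,\pi]$. Let $\zeta=e^{\xi\pm\mathrm i\beta}$, where $\xi$ is a centered Gaussian variable of variance $h$ and the sign is independent and uniform. Put

$$\langle p,r\rangle=\mathbb E\,p(\zeta)\overline{r(\zeta)},\qquad|p|_H^2=\langle p,p\rangle,\qquad|p|_Q^2=\mathbb E\,|\zeta||p(\zeta)|^2 .$$

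The Gram matrix of the monomials is

$$H_{jl}=\cos((j-l)\beta)\,e^{h(j+l)^2/2}.$$

Write $S_j=e^{hj^2}$, also for half-integer $j$. Since $(j+l)^2/2=j^2+l^2-(j-l)^2/2$,

$$|p|_H^2=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_jS_jp_je^{\mathrm ij\phi}\Big|^2F(\phi)\,d\phi, \tag{5}$$

where, by Poisson summation,

$$F(\phi)=\sum_{j\in\mathbb Z}\cos(j\beta)e^{-hj^2/2}e^{\mathrm ij\phi}=\sqrt{\frac\pi{2h}}\sum_{\pm}\sum_{l\in\mathbb Z}e^{-(\phi\pm\beta-2\pi l)^2/(2h)}>0 .$$

Let $\kappa^2=\max F/\min F$. The mean of $F$ is one, so

$$\kappa^{-2}\sum_jS_j^2|p_j|^2\le|p|_H^2\le\kappa^2\sum_jS_j^2|p_j|^2 . \tag{6}$$

Both (5) and (6) hold for $|p|_Q$ with $S_{j+1/2}$ in place of $S_j$.

### C. A Bode-Type Integral

For $|\alpha|\le\phi\le2\pi-|\alpha|$,

$$\frac12\sum_\pm\int_{\mathbb R}\Big(\ln|e^{y\pm\mathrm i\alpha}-e^{\mathrm i\phi}|-y_+\Big)dy=\frac{\pi^2}6-\frac{(\pi-\phi)^2+\alpha^2}2 . \tag{7}$$

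Indeed, with $\vartheta=\phi\mp\alpha\in[0,2\pi]$, expanding the logarithm shows that the integral equals $-2\sum_{j\ge1}j^{-2}\cos j\vartheta=\pi^2/6-(\pi-\vartheta)^2/2$. For all real $\alpha,\phi$, the integrand is bounded in absolute value by $-\ln(1-e^{-|y|})$. Its first absolute moment is therefore uniformly bounded.

For a real Hurwitz polynomial $P$ of degree $n$, (7) gives

$$\int_0^\infty\ln\left|\frac{P(\omega)}{P(\mathrm i\omega)}\right|\frac{d\omega}\omega=\frac{n\pi^2}8 .$$

This conservation law is the source of the constants below.

## IV. Main Result

### A. A Homogeneous Design in Closed Form

The design rests on an inequality that does not involve the order.

**Lemma 1.** Under Assumption 1, there are $h,\beta$ and $\nu>0$ such that, for all polynomials $p$ and all $\sigma$,

$$\Re\langle L_\sigma p,p\rangle\le-\nu|p|_Q^2\le-\nu\kappa^{-4}|p|_H^2 . \tag{8}$$

For small $\delta$ one can take

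$$2h=\frac c{\Lambda-2\ln\Lambda},\qquad\beta=\frac\pi2+h, \tag{9}$$

and then $\ln(\kappa/\nu)=O(\Lambda)$. With $c$ replaced by $\pi^2/8$, these statements hold simultaneously for all patterns bounded by one, periodic or not.

*Proof.* The second inequality in (8) follows from (6). Since $\Re\zeta=|\zeta|\cos\beta$, the Cauchy–Schwarz inequality gives

$$\Re\langle L_\sigma p,p\rangle\le(\cos\beta+\delta\|D_\sigma\|_Q)\,|p|_Q^2,$$

where $\|\cdot\|_Q$ is the induced operator norm. By (5), $\|D_\sigma\|_Q\le\kappa$. For $\beta=\pi$ and large $h$ we have $\kappa\le3/2$, so $\nu=1/4$ works for every $\delta\le1/2$.

Now take (9) with $\delta$ small. Let $f(\phi)$ be the distance from $\phi$ to $\pi/2+\pi\mathbb Z$. The Gaussian sum defining $F$ is comparable to its largest term, and its centers are the points of $\pi/2+\pi\mathbb Z$ moved by $\pm h$. Hence $F$ lies between two absolute multiples of $h^{-1/2}e^{-f^2/(2h)}$. In particular, $\kappa=O(e^{\pi^2/(16h)})$.

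The function $f$ is $\pi$-periodic and 1-Lipschitz, with values in $[0,\pi/2]$. For $\theta\in[0,\pi]$ and $\theta'=\min\{\theta,\pi-\theta\}$, it follows that

$$f(\phi)^2-f(\phi\pm\theta)^2\le(\pi/2)^2-(\pi/2-\theta')^2=\theta(\pi-\theta).$$

By (5), the rotations $p(s)\mapsto p(e^{\pm\mathrm i\theta}s)$ have $Q$-norm $O(e^{\theta(\pi-\theta)/(4h)})$. The operator $D_\sigma$ is a combination of at most $q$ rotations, with coefficients $\hat\eta^\sigma(\pm\theta)$. Thus

$$\delta\|D_\sigma\|_Q=O(\delta e^{c/(2h)})=O(\Lambda^{-2}).$$

Since $\cos\beta=-\sin h$, we may take $\nu=\frac12\sin h$. For arbitrary patterns, use $\|D_\sigma\|_Q\le\kappa$ instead. ∎

From now on, $h,\beta,\nu$ are those of Lemma 1, chosen by (9) when $\delta$ is small.

**Theorem 1.** Let (8) hold. For every $n\ge2$ and $\mu\in[-1,1/(n-1))$, the matrices

$$X_{jl}=\frac{H_{jl}}{r_j+r_l},\qquad Y_l=\frac{H_{nl}}{r_n+r_l},\qquad0\le j,l<n, \tag{10}$$

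solve (3) with $\rho=\nu/(n\kappa^8)$. For $\mu=-1$, the feedback (4), rescaled as in (2), yields

$$U_n(1,0)\le2\kappa^2n^{3/2}\rho^{-n}e^{hn^2}. \tag{11}$$

*Proof.* For $p\in\mathbb R^n$, put $p^t=e^{-tG}p$. Then

$$p^\top(GX+XG)p=|p|_H^2,\qquad p^\top Xp=\int_0^\infty|p^t|_H^2\,dt,$$

which proves the last two conditions in (3). Using $r_{j+1}=r_j+\mu$, then (8) and (6), and finally $0<r_j+r_{j+1}\le2n$, we obtain

$$\begin{aligned}p^\top(A_\sigma X+B_\sigma Y)p&=\int_0^\infty e^{-\mu t}\langle L_\sigma p^t,p^t\rangle\,dt\\&\le-\nu\kappa^{-6}\sum_j\frac{S_j^2p_j^2}{r_j+r_{j+1}}\le-\frac\rho2|p|_H^2 .\end{aligned}$$

This is the first condition.

For $\mu=-1$, we have $X\succeq\operatorname{diag}(S_j^2)/(2n\kappa^2)$ by (6), and $|Y_l|\le S_nS_l$. Hence $|u|\le\sqrt2\,n\kappa S_n$ and $\|e_0\|_{\mathbf d}^n\le\sqrt{2n}\,\kappa$. The settling time is at most $\|e_0\|_{\mathbf d}/\rho$, so (2) gives (11). ∎

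### B. Use of a Dwell Time

With a dwell time, only the slow part of the chain needs the robust design. The remaining part can be inverted in the current mode.

**Theorem 2.** Let (8) hold. For all $n\ge2$, $T>0$ and $0\le\tau\le T$,

$$\ln\big(T^nU_n(T,\tau)\big)\le\Phi_n(2h,\ell)+Cn\ln n .$$

*Proof.* If $\ell\ge2h(n-1)$, or if $n$ is bounded, the claim follows from (11). Assume therefore that $n$ is large and $k=\lfloor\ell/(2h)\rfloor+1<n$. Then

$$\Phi_n(2h,\ell)=hk(k-1)+(n-k)\ell .$$

By (2), we may take $T=2n^3$. Put $\Omega=e^{2hk}$ and $\Delta=\varepsilon/\Omega$, where $\varepsilon\in(0,1)$ is a small constant chosen below. Then $e^\ell<\Omega\le Ce^\ell$ and $\Delta<\tau$.

*1) The slow part.* Define the real polynomial $p(t)\in\mathcal P_{k-1}$ by $x_j=\langle s^j,p\rangle$ for $j<k$. Put

$$w=\langle s^k,p\rangle,\qquad g=x_k-w,\qquad b=S_{k-1/2},\qquad\rho_1=\nu\kappa^{-4}.$$

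Here $w$ is the desired value of $x_k$, and $g$ is the tracking error. We have

$$\tfrac12\tfrac d{dt}|p|_H^2=\langle L_\sigma p,p\rangle+a_{k-1}^\sigma p_{k-1}g,\qquad|p_{k-1}|\le\kappa|p|_Q/b .$$

By (8) and Young's inequality,

$$\tfrac d{dt}|p|_H^2\le-\rho_1|p|_H^2-\tfrac\nu2|p|_Q^2+Cg^2/b^2 . \tag{12}$$

By (6), $|\dot w|\le S_k|\dot p|_H\le\kappa S_k(\sum_{j<k}\dot x_j^2/S_j^2)^{1/2}$. Moreover, $|\langle s^{j+1},p\rangle|\le S_{j+1/2}|p|_Q$ and

$$\sum_{j<k}S_{j+1/2}^2/S_j^2\le C\Omega,\qquad S_k\le b\sqrt\Omega,\qquad S_k\le\Omega S_{k-1}.$$

Since $|p(0)|_H\le\kappa$, these estimates give

$$|\dot w|\le C\Omega\,(b|p|_Q+|g|),\qquad|w(0)|\le Cb\sqrt\Omega . \tag{13}$$

*2) The fast part.* Fix a nonincreasing Gevrey cutoff $\chi$, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$, with $|\chi^{(j)}|\le C^jj!^2$. Set $w=0$ for negative times and

$$v(t)=-\int\chi'(r)\,w(t-\Delta r)\,dr .$$

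Let $\operatorname{osc}(t)$ be the oscillation of $w$ on $[t-\Delta,t]$. Then $|v-w|\le\operatorname{osc}$ and $|v^{(j)}|\le R^j\operatorname{osc}$ for $1\le j\le n$, where $R=Cn^2/\Delta>1/\Delta$.

Between switches, $x_k^{(j)}=a_k^\sigma\cdots a_{k+j-1}^\sigma x_{k+j}$ for $j\le n-k$. The input can thus impose any smooth $x_k$ with the correct initial derivatives. Impose $x_k=v$ until the first switch. At a switching instant $t_0$, the derivative of order $j$, $1\le j<n-k$, jumps by an amount $v_j$ with $|v_j|\le(3R)^j\operatorname{osc}(t_0)$. From then on, impose

$$x_k(t)=v(t)+\chi(R(t-t_0))\sum_jv_j\frac{(t-t_0)^j}{j!}.$$

The correction vanishes before the next switch, so the rule can be repeated. Since $v(t)$ uses $w$ only up to time $t-\Delta/2$, this defines a causal controller step by step.

By the Leibniz rule, the $j$th derivative of the correction is at most $e^3(Cn^2R)^j\operatorname{osc}(t_0)$. Consequently, $|g(t)|$ is at most $C$ times the oscillation of $w$ on $[t-2\Delta,t]$, and

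$$|x_{k+j}(t)|\le C(Cn^4/\Delta)^j\sup_{[t-2\Delta,t]}|w|,\qquad0\le j\le n-k. \tag{14}$$

*3) Small gain.* Let $\|\cdot\|_t$ be the $L^2(0,t)$ norm with weight $e^{\rho_1r}dr$. The bound on $g$ and (13) give

$$\|g\|_t\le C\Delta\|\dot w\|_t+C\sqrt\Delta\,|w(0)|\le C\varepsilon\big(b\,\||p|_Q\|_t+\|g\|_t\big)+Cb,$$

with $C$ independent of $\varepsilon$. Integrating (12) gives

$$e^{\rho_1t}|p(t)|_H^2+\tfrac\nu2\||p|_Q\|_t^2\le C+C\|g\|_t^2/b^2 .$$

For small $\varepsilon$, these inequalities imply $|p(t)|_H^2\le Ce^{-\rho_1t}$. Since $|w|\le S_k|p|_H$, (14) yields

$$|u|\le Ce^{hk^2}(Cn^4e^\ell)^{n-k}.$$

*4) Termination.* At $t_0=n^3$, the state is at most $e^{Cn^2-\rho_1n^3/2}$. Now impose that $x_0$ equal its free motion in the current mode multiplied by $\chi((t-t_0)/\Delta)$. If a switch interrupts this maneuver, restart it. The second attempt is completed because $\Delta<\tau$.

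Since $\ln(1/\Delta)\le Cn$, the state and the input during an attempt are at most $e^{Cn^2}$ times the state at its start. For large $n$, the origin is thus reached before $T$, with $|u|\le1$ in this last phase. The bound of step 3 proves the claim. ∎

### C. A Lower Bound for All Causal Controllers

A causal controller defines a seminorm on polynomials, namely the support function of the states it visits. The next lemma shows that such a seminorm must be very small on the middle monomial of a long window.

**Lemma 2.** Let Assumption 1 hold and let $\delta$ be small. Put $k=q\lceil\Lambda^{5/4}\rceil$ and $d=2k$. There is $\varepsilon_0>0$ with the following property. If a seminorm $W\le\|\cdot\|_1$ on $\mathcal P_d$ satisfies

$$W(p-tL_\sigma p)\ge W(p)-\varepsilon_0t\|p\|_1 \tag{15}$$

for all $p\in\mathcal P_{d-2}$, $t\ge0$ and $\sigma\in\Sigma$, then

$$W(s^k)\le\exp\Big(-\frac{ck^2}{2\Lambda}+O(k)\Big).$$

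Here and in the proof, the constants in $O(\cdot)$ depend only on the patterns.

*Proof.* Put $J=\lceil\Lambda^{3/4}\rceil$, so that $q\ll J\ll\Lambda\ll k\ll J^2$. By (8),

$$|p-tL_\sigma p|_H\ge(1+t\nu\kappa^{-4})|p|_H .$$

Take $\varepsilon_0=e^{-hd^2}\nu\kappa^{-5}(d+1)^{-1/2}$ and $V=W+e^{-hd^2}|\cdot|_H$. Then $V$ is a norm, and

$$e^{-O(J^2)}\|p\|_1\le V(p)\le2\|p\|_1,\qquad p\in\mathcal P_d, \tag{16}$$

$$V(p-tL_\sigma p)\ge V(p),\qquad p\in\mathcal P_{d-2},\quad t\ge0. \tag{17}$$

Recall that $L_1$ is multiplication by $s$. Fix $\sigma$ and $\theta$ attaining the maximum $c$.

*1) Rotation by $\theta$ has norm at most about $1/\delta$.* Let $E$ be either $s$ or $sD_\sigma$. Suppose that $V(p-tEp)\ge V(p)/2$ whenever $0\le t\le t_0$ and $\deg p\le d'$, where $d'\le d-2$. Applying this to $p+tEp$ gives, for $\deg p<d'$,

$$tV(Ep)\le3V(p)+2t^2V(E^2p).$$

Let $r=V(Ep)/V(p)>0$. If $r\ge6/t_0$, the choice $t=6/r$ gives

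$$V(E^2p)/V(Ep)\ge r/24. \tag{18}$$

If $\deg p\le d'-J$ and $r\ge6\cdot24^J/t_0$, iteration yields $V(E^Jp)\ge(r/24^J)^JV(p)$. On the other hand, $V(E^Jp)\le e^{O(J^2)}V(p)$ by (16). In all cases, therefore,

$$V(Ep)\le e^{O(J)}\max\{1,1/t_0\}\,V(p),\qquad\deg p\le d'-J. \tag{19}$$

For $E=s$, (17) allows $t_0=\infty$. Hence $V(sp)\le e^{O(J)}V(p)$ for $\deg p\le d-2J$. If, in addition, $p=s^J\tilde p\ne0$, then (18) applied along $\tilde p,s\tilde p,\dots$ gives

$$V(p)\le\big(24^JV(sp)/V(p)\big)^JV(\tilde p).$$

By (16), such $p$ also satisfy the reverse bound $V(p)\le e^{O(J)}V(sp)$.

For $E=sD_\sigma$, (17) gives $V(p-tEp)\ge V(p)-(t/\delta)V(sp)$. Thus (19) applies with $d'=d-2J$ and $t_0=\delta e^{-O(J)}$. Finally,

$$\hat\eta^\sigma(\pm\theta)\,p(e^{\pm\mathrm i\theta}s)=\frac1q\sum_{j=0}^{q-1}e^{\mp\mathrm ij\theta}s^{-j-1}(sD_\sigma)(s^jp).$$

Put $k'=k-4J$ and $m=2k'$, and define $\tilde V(p)=V(s^{4J}p)$ on $\mathcal P_m$. The bounds just obtained give

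$$\tilde V\big(p(e^{\pm\mathrm i\theta}s)\big)\le\Gamma\tilde V(p),\qquad\ln\Gamma=\Lambda+O(J). \tag{20}$$

The norm $\tilde V$ also satisfies (16), and

$$\tilde V((1-ts)p)\ge\tilde V(p),\qquad p\in\mathcal P_{m-1},\quad t\ge0. \tag{21}$$

*2) Factors can be removed.* Write $1-ts=(1-t\zeta)-t(s-\zeta)$ in (21) and let $t\to0$. This gives $\tilde V((s-\zeta)p)\ge\Re\zeta\,\tilde V(p)$. If $|\arg\zeta|\le\pi/3$, it follows that

$$|\zeta|\tilde V(p)\le2\tilde V((s-\zeta)p),\qquad\tilde V(sp)\le3\tilde V((s-\zeta)p).$$

Such a factor $s-\zeta$ can therefore be replaced by either $|\zeta|$ or $s$, while the norm grows by a factor of at most three.

The multiples of $\theta$ form a subgroup of the circle of order between $3$ and $q$. During $q$ successive rotations by $\theta$, every nonzero root thus visits the sector $|\arg\zeta|\le\pi/3$.

Let $P=P_*\prod_l(s-\zeta_l)\in\mathcal P_m$ have degree at least $k'$, with $|\zeta_1|\le|\zeta_2|\le\cdots$. When a root visits the sector, replace its factor by $s$ if $l\le k'$, and by $|\zeta_l|$ otherwise. By (20),

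$$\tilde V(s^{k'})\,|P_*|\prod_{l>k'}|\zeta_l|\le3^m\Gamma^q\,\tilde V(P). \tag{22}$$

Zero roots need no replacement: if there are more than $k'$ of them, (22) is trivial.

*3) One polynomial dominates all others.* Let $\varphi=\arccos e^{-J}$ and

$$\mathcal R=\{e^{y+\mathrm i\alpha}:\ |y|\le2J,\ |\alpha|\le\varphi\}.$$

We construct $P\in\mathcal P_m$ with $\tilde V(P)=1$ and

$$|p(z)|\le e^{O(J)}\tilde V(p)\,|P(z)|,\qquad p\in\mathcal P_m,\quad z\in\mathcal R. \tag{23}$$

Take $t=e^{-7J}$, $\varrho^2=1-\frac12e^{-10J}$ and $w(s)=(1-ts)/\varrho$. On $\mathcal R$ we have $\Re z\ge e^{-3J}$ and $|z|\le e^{2J}$, so $1-|w(z)|^2\ge\frac12e^{-10J}$.

Auerbach's lemma provides linear functionals $f_{0,0},\dots,f_{m,0}$ with $|f_{j,0}|\le\tilde V\le\sum_j|f_{j,0}|$. By (21) and the Hahn–Banach theorem, there are functionals $f_{j,l}$, $l\ge1$, such that $|f_{j,l}|\le\tilde V$ and

$$f_{j,l}((1-ts)p)=f_{j,l-1}(p),\qquad p\in\mathcal P_{m-1}.$$

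The Hilbert norm $|p|_*^2=\sum_{j,l}\varrho^{2l}|f_{j,l}(p)|^2$ is within a factor $e^{O(J)}$ of $\tilde V$. It satisfies $|wp|_*\ge|p|_*$ on $\mathcal P_{m-1}$.

Let $P$ be a unit vector orthogonal to $w\mathcal P_{m-1}$. Every $p\in\mathcal P_m$ can be written as $p=g_0P+wp^{(1)}$, where $|g_0|^2+|p^{(1)}|_*^2\le|p|_*^2$. Repeating this decomposition gives

$$p(z)=P(z)\sum_{l\ge0}g_lw(z)^l\quad\text{if }|w(z)|<1,\qquad\sum_l|g_l|^2\le|p|_*^2 .$$

The Cauchy–Schwarz inequality and a renormalization of $P$ prove (23). Taking $p=1$ shows that $P$ has no roots in $\mathcal R$.

*4) The roots of $P$ are spread out.* Let $y_l=\ln|\zeta_l|\in[-\infty,\infty)$, and consider the convex function

$$\psi(y)=\ln|P_*|+\sum_l\max\{y,y_l\}-k'y .$$

We have $|P(e^y)|\le2^me^{\psi(y)+k'y}$. Applying (23) to $p=1$ and to $p=s^m$ gives

$$\psi(y)\ge k'|y|-O(k),\qquad|y|\le2J. \tag{24}$$

Jensen's formula and (16) give $\psi(0)\le\ln\|P\|_1\le O(J^2)$. By (24), this is less than $\psi(\pm J)$. So $\psi$ attains its global minimum at some $y_*\in(-J,J)$. Comparing the slopes on the two sides of $y_*$ shows that $\deg P\ge k'$ and

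$$e^{\psi(y_*)}=|P_*|\prod_{l>k'}|\zeta_l|. \tag{25}$$

Next, apply (23) to the two rotations of $P$ and use (20):

$$\frac12\sum_\pm\ln\left|\frac{P(e^{y\pm\mathrm i(\varphi-\theta)})}{P(e^{y\pm\mathrm i\varphi})}\right|\le\Lambda+O(J),\qquad|y|\le2J. \tag{26}$$

Let $\Delta=ck'/\Lambda\le J$. Integrate (26) against the 1-Lipschitz function $g(y)=(\Delta-|y-y_*|)_+$, whose integral is $\Delta^2$. Zero roots contribute nothing. For any other root, the moment bound after (7) allows $g(y)$ to be replaced by $g(y_l)$ with an error $O(1)$.

If $g(y_l)\ne0$, then $|y_l|\le2J$, so the argument of $\zeta_l$ lies in $(\varphi,2\pi-\varphi)$. Also $|\varphi-\theta|<\varphi$ for small $\delta$. By (7), this root contributes $c'g(y_l)+O(1)$, where

$$c'=\frac{\varphi^2-(\varphi-\theta)^2}2=c+O(e^{-J}).$$

Hence $c'\sum_lg(y_l)\le(\Lambda+O(J))\Delta^2+O(k)$. Since $J\Delta^2=O(k)$, we get $\sum_lg(y_l)\le k'\Delta+O(k)$. This sum is a second difference of $\psi$, so (24) yields

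$$2\psi(y_*)=\psi(y_*+\Delta)+\psi(y_*-\Delta)-\sum_lg(y_l)\ge k'\Delta-O(k)=\frac{ck^2}\Lambda-O(k).$$

Finally, $W(s^k)\le\tilde V(s^{k'})\le3^m\Gamma^qe^{-\psi(y_*)}$ by (22) and (25), and $3^m\Gamma^q=e^{O(k)}$. ∎

Applying the lemma to consecutive windows of the chain gives the principal result.

**Theorem 3.** Under Assumption 1, for every $\delta\in(0,1/2]$ there is $\gamma>0$ such that

$$\ln\big(T^nU_n(T,\tau)\big)\ge\Phi_n(\gamma,\ell)-Cn \tag{27}$$

for all $n\ge2$, $T>0$ and $0\le\tau\le T$. As $\delta\to0$, one can take

$$\gamma=\frac c\Lambda\big(1-O(\Lambda^{-1/4})\big).$$

There is also $\varepsilon>0$, independent of $n$, with the following property. Inequality (27) remains true when terms $\omega_j(t,x)$ with $|\omega_j|\le\bar\omega\max_{l\le j}|x_l|$ are added to (1), provided that $T\le1/4$ and $\bar\omega T\le\varepsilon$. These terms may be known to the controller.

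*Proof.* By (2), it suffices to prove the last statement. Suppose first that $\delta$ is small enough for Lemma 2, and take $k,d,\varepsilon_0$ from there.

Consider a causal controller that meets the deadline $T$ with $|u|\le U$. For $j<n$, let $M_j$ be the supremum of $|x_j(t)|$ over all $t\ge0$ and $\sigma\in\mathcal S_\tau$. Put $M_n=U$. These numbers are finite by Gronwall's inequality, and $M_0\ge1$. Integrating backward from $T$ gives $M_j\le T(2M_{j+1}+\bar\omega\max_{l\le j}M_l)$. For $\varepsilon\le1/2$, induction on $j$ yields

$$M_j\le4TM_{j+1}\le M_{j+1}. \tag{28}$$

For $(l+1)k<n$, define

$$b_l=\frac1k\ln\frac{T^kM_{(l+1)k}}{M_{lk}}\ge-\ln4 .$$

*1) Normalization of a window.* Let $(l+2)k<n$ and $\lambda=e^{(b_l+b_{l+1})/2}/T\ge1/(4T)$. Put

$$z_j(t)=\frac{x_{lk+j}(t/\lambda)}{\lambda^jM_{lk}},\qquad0\le j\le d.$$

With suprema again taken over all times and signals,

$$\sup|z_0|=\sup|z_d|=1,\qquad\sup|z_k|=e^{-k(b_{l+1}-b_l)/2}.$$

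Let $Z=\max_j\sup|z_j|$. Since $q$ divides $k$, (28) gives

$$|\dot z_j-a_j^\sigma z_{j+1}|\le4\varepsilon Z,\qquad j<d.$$

*2) An interpolation bound.* Fix a signal and a time $t$. By causality, freezing the mode after $t$ does not change $z(t)$. Repeated integration over $[t,t+d]$ shows that the polynomial

$$y\mapsto\sum_{j<d}a_0^\sigma\cdots a_{j-1}^\sigma\,z_j(t)\,\frac{d^jy^j}{j!}$$

is bounded on $[0,1]$ by $2e^{2d}(1+4\varepsilon Z)$.

A polynomial of degree at most $d$ that is bounded by one on $[0,1]$ is bounded by $7^d$ on the unit circle, by Bernstein's growth inequality [18]. Its coefficients are then at most $7^d$. Since $a_0^\sigma\cdots a_{j-1}^\sigma d^j/j!\ge2^{-d}$, we obtain $Z\le2e^{5d}(1+4\varepsilon Z)$. If $16\varepsilon e^{5d}\le1$, it follows that

$$Z\le e^{6d},\qquad b_{l+1}\ge b_l-24. \tag{29}$$

*3) Windows with $\lambda\tau\le\varepsilon$.* Define the seminorm

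$$W(p)=Z^{-1}\sup\Big|\sum_jp_jz_j(t)\Big|\le\|p\|_1 .$$

Any signal can be continued from any scaled time $t$ by holding its current mode for a time $\varepsilon$ and then using a prescribed mode $\sigma$. This respects the dwell time and, by causality, preserves $z(t)$. For $j\le d-2$,

$$z_j(t+\varepsilon+\sqrt\varepsilon)=z_j(t)+\sqrt\varepsilon\,a_j^\sigma z_{j+1}(t)+O(\varepsilon Z),$$

with an absolute constant. Therefore

$$W(p+\sqrt\varepsilon L_\sigma p)\le W(p)+O(\varepsilon)\|p\|_1,\qquad p\in\mathcal P_{d-2}. \tag{30}$$

The function $t\mapsto W(p+tL_\sigma p)$ is convex. So (30) implies (15) when $\sqrt\varepsilon$ is small compared with $\varepsilon_0$. Lemma 2 and (29) now give

$$b_{l+1}-b_l\ge ck/\Lambda-O(1)=:\gamma k,$$

where $O(1)$ depends only on the patterns. For small $\delta$, this $\gamma$ is positive and has the stated form.

*4) Summation.* If instead $\lambda\tau>\varepsilon$, then $(b_l+b_{l+1})/2>\ell+\ln\varepsilon$. By (29), $b_{l+1}\ge\ell+\ln\varepsilon-12$. The two cases give, by induction,

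$$b_l\ge\min\{\gamma kl,\ell\}+\ln\varepsilon-12 .$$

Multiply by $k$ and sum over $l$. Use (28) for the last indices, of which there are at most $k$. Replacing the block sum by $\Phi_n(\gamma,\ell)$ costs at most $2\gamma kn$. This proves (27).

For larger $\delta\le1/2$, fix a sufficiently small $\delta_0<\delta$ and take $k,d,\varepsilon_0$ corresponding to $\delta_0$. Inequality (30) is preserved under convex combinations of $L_1$ and $L_\sigma$. It therefore holds with $\delta_0$ in place of $\delta$, and the same proof applies. ∎

**Remark 1.** Under Assumption 1, Theorems 2 and 3 combine to give

$$\Phi_n(\gamma,\ell)-Cn\le\ln\big(T^nU_n(T,\tau)\big)\le\Phi_n(2h,\ell)+Cn\ln n,$$

where $\gamma\sim2h\sim c/\Lambda$ as $\delta\to0$. The ratio $M_{j+1}/M_j$ can be read as the bandwidth of the $j$th integrator. Averaged over windows, it must grow by a factor $e^\gamma$ per integrator until it reaches the order of $1/\tau$.

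### D. Settling Times

**Corollary 1.** Under Assumption 1, for every $\delta\in(0,1/2]$,

$$\frac\gamma2\,n-C\le\ln T_n\le hn+\ln n+C, \tag{31}$$

and the homogeneous feedback (4), (10) achieves the upper bound after rescaling. As $\delta\to0$, both $\gamma/2$ and $h$ are asymptotic to $c/(2\Lambda)$.

*Proof.* Combine (2), (11) and (27) with $\Phi_n(\gamma,\infty)=\gamma n(n-1)/2$. ∎

Consider next a multi-input plant in Brunovský form with controllability index $n$. Grouping the states by their distance from the input, and perturbing each link, gives

$$\dot x_j=\big([\,I\ \ 0\,]+\Delta_j(t)\big)x_{j+1},\qquad x_j\in\mathbb R^{m_j},\qquad x_n=u, \tag{32}$$

where $1\le m_0\le\dots\le m_{n-1}=m_n=m$. The matrices $\Delta_j(t)$ are piecewise constant, and otherwise arbitrary subject to $\|\Delta_j(t)\|\le\delta\le1/2$. All these modes share one dilation.

**Corollary 2.** Let $\|x_0(0)\|=1$, and let the other blocks of the initial state vanish. The least settling time of (32) that a causal controller can guarantee with $\|u\|\le1$ satisfies (31). The constants depend only on $\delta$, and

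$$\frac\gamma2\sim h\sim\frac{\pi^2}{16\ln(1/\delta)}\qquad(\delta\to0).$$

*Proof.* Embed each $\mathbb R^{m_j}$ in $\mathbb R^m$ by adding zeros. For the lower bound, switch between the two modes $\Delta_j=0$ and $\Delta_j=\delta\cos(j\pi/2)[\,I\ \ 0\,]$. The scalars $x_0(0)^\top x_j$ then obey (1) with $c=\pi^2/8$ and an input bounded by one.

For the upper bound, use polynomials with vector coefficients $p_j\in\mathbb R^{m_j}$, and let $D$ replace $p_j$ by $\Delta_j^\top p_j/\delta$. By (5), $\|D\|_Q\le\kappa$, so (8) holds with $c=\pi^2/8$. The proof of Theorem 1 then applies to the submatrices of $X\otimes I_m$ and $Y\otimes I_m$ indexed by the states of (32). These matrices split over the individual chains, so the input bound does not depend on $m$. ∎

The exponential growth disappears when causality is dropped.

**Proposition 1.** If the measurable gains $a_j(t)\in[1/2,3/2]$ in (1) are known in advance, then $e_0$ can be steered to the origin in time $4n^2$ with $|u|\le1$.

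*Proof.* By convex separation, the transfer is possible in time one with $|u|\le U$ if and only if

$$U\int_0^1|a_{n-1}p_{n-1}|\,dt\ge1$$

for every solution of $p_0=1$, $\dot p_j=-a_{j-1}p_{j-1}$. We use a sublevel-set argument of van der Corput type [19].

By induction, for $j\ge1$ the interval $[0,1]$ splits into at most $j$ intervals on which $p_j$ is strictly monotone. Put $\varepsilon=1/(4n^2)$ and $E_j=\{t\in[0,1]:|p_j(t)|<\varepsilon^j\}$, so that $E_0$ is empty. Outside $E_{j-1}$ we have $|\dot p_j|\ge\varepsilon^{j-1}/2$. Hence $E_j\setminus E_{j-1}$ has measure at most $4\varepsilon j$, and $E_{n-1}$ has measure at most $1/2$.

The integral is thus at least $\varepsilon^{n-1}/4$, and $U=(4n^2)^n$ suffices. Rescaling time completes the proof. ∎

## V. Examples

*One mode.* The least $L^1(0,1)$ norm of a monic polynomial of degree $n-1$ is $4^{1-n}$, by the Korkin–Zolotarev theorem [18]. The duality in Proposition 1 gives the classical minimal time $(4^{n-1}(n-1)!)^{1/n}\sim4n/e$ for the pure chain.

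*Two modes.* Add a second mode with the gains $1+\delta,\ 1,\ 1-\delta,\ 1$, repeated along the chain. Then $c=\pi^2/8$. To leading order in the exponent as $\delta\to0$, these two modes cost as much as independent switching of all gains in $[1-\delta,1+\delta]$. Replacing a small $\delta$ by $\delta^2$ only halves the exponent, asymptotically. More generally, the pattern $\cos(2\pi j/q)$ with $q\ge3$ has $c=\pi^2(q-2)/q^2$.

*An explicit design.* For $\beta=\pi$ and $e^{h/2}=6$, we have $|F-1|\le2\sum_{j\ge1}6^{-j^2}<0.34$, so $\kappa<3/2$. Therefore

$$X_{jl}=\frac{(-1)^{j+l}6^{(j+l)^2}}{2n-j-l},\qquad Y_l=\frac{(-1)^{n+l}6^{(n+l)^2}}{n-l}$$

solve (3) with $\mu=-1$, for every $n\ge2$ and all gains in $[1/2,3/2]$. For $n=2$,

$$AX+XA^\top+BY+Y^\top B^\top=\begin{bmatrix}-4a_0&648(a_0+a_1)\\648(a_0+a_1)&-2\cdot6^9a_1\end{bmatrix}.$$

Its determinant is $648^2(192a_0a_1-(a_0+a_1)^2)>0$, which confirms negative definiteness directly.

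## VI. Conclusions

For periodic gain patterns with a harmonic in $(0,\pi)$, any mismatch $\delta\in(0,1/2]$ changes the bounded-input settling time of an integrator chain under arbitrary switching from linear to exponential in the order. The exponent was determined asymptotically for small mismatch, and the homogeneous design of [1], with the matrices (10), attains it. Measuring the mode or using controller memory does not improve this leading term. A dwell time caps the required bandwidths, and full knowledge of the future signal restores polynomial growth.

The existence and value of $\lim n^{-1}\ln T_n$ for a fixed $\delta$ remain open. The lower bound also leaves open the patterns whose only harmonics are $0$ and $\pi$.

## References

[1] M. Labbadi, A. Polyakov and D. Efimov, "Accelerated stabilization of switched linear MIMO systems using generalized homogeneity," arXiv:2602.08903, 2026.

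[2] D. Liberzon, *Switching in Systems and Control*. Birkhäuser, 2003.

[3] V. I. Korobov, "A general approach to the solution of the bounded control synthesis problem in a controllability problem," *Mat. Sbornik*, vol. 109, 1979.

[4] A. Polyakov, D. Efimov and W. Perruquetti, "Finite-time and fixed-time stabilization: Implicit Lyapunov function approach," *Automatica*, vol. 51, 2015.

[5] K. Wei, "Quadratic stabilizability of linear systems with structural independent time-varying uncertainties," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[6] J.-P. Gauthier and I. Kupka, *Deterministic Observation Theory and Applications*. Cambridge University Press, 2001.

[7] Y. Chitour, R. Ushirobira and H. Bouhemou, "Stabilization for a perturbed chain of integrators in prescribed time," arXiv:1908.06782, 2019.

[8] F. Picchiotti, T. Alves Lima and A. Girard, "Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems," arXiv:2604.26455, 2026.

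[9] T. I. Seidman, "How violent are fast controls?" *Math. Control Signals Systems*, vol. 1, 1988.

[10] H. J. Sussmann and P. V. Kokotović, "The peaking phenomenon and the global stabilization of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[11] O. F. Abdel Aal, J. Chen, J. Viola and Y. Chen, "Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs," arXiv:2610.17484, 2026.

[12] I. M. Ananievskii, N. V. Anokhin and A. I. Ovseevich, "Bounded feedback controls for linear dynamic systems by using common Lyapunov functions," *Doklady Mathematics*, vol. 82, 2010.

[13] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

[14] L. Rosier, "Homogeneous Lyapunov function for homogeneous continuous vector field," *Systems & Control Letters*, vol. 19, 1992.

[15] F. Blanchini and S. Miani, *Set-Theoretic Methods in Control*. Birkhäuser, 2008.

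[16] R. R. Kallman and G.-C. Rota, "On the inequality $\|f'\|^2\le4\|f\|\|f''\|$," in *Inequalities II*. Academic Press, 1970.

[17] A. Gorny, "Contribution à l'étude des fonctions dérivables d'une variable réelle," *Acta Math.*, vol. 71, 1939.

[18] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[19] A. Carbery, M. Christ and J. Wright, "Multidimensional van der Corput and sublevel set estimates," *J. Amer. Math. Soc.*, vol. 12, 1999.
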